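# Anonymous Walks Determine Knowledge Graphs at a Length Independent of the Relational Vocabulary

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how long a random walk with anonymized entities *and* relations must be for its distribution to determine a knowledge graph (KG). Such walks are the input of the foundation model Flock, whose universality proof needs a walk that visits every fact, and hence every relation type. We show that the number of relation types does not matter: on connected KGs with $n$ entities, length $n^{O(1)}$ suffices, however large the vocabulary. We also show that length $\Omega(n^4)$ is necessary. Both bounds follow from a characterization. Up to a factor $4+o(1)$, the optimal length is $n^2$ times the degree of the polynomial invariants needed to separate orbits in *rational* representations of the symmetric group $S_{n-1}$. Over the reals this degree is superpolynomial. Our main technical result is that over the rationals it is polynomial in $n$. The same result gives degree polylogarithmic in the group order for every solvable group.

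## 1 Introduction

KG foundation models must handle relation types that they have never seen. Flock (Kim et al., 2026) does so by *node-relation anonymization*: it samples a random walk and renames the entities and relations on it in order of first appearance. The resulting *record* tells which steps of this walk used the same relation. It does not tell how they correspond to the relations on any other walk.

**Problem statement.** Kim et al. prove universality by making one walk long enough to traverse every fact. This length is at least the number $m$ of relation types, which is not bounded by the number $n$ of entities. For example, a temporal network has one anonymous relation per time stamp. We ask: *must the walk grow with the vocabulary, or does the distribution of a short record already determine the KG?*

**Approach.** Once the underlying undirected graph is known, a KG is described by a vector of rational numbers, defined up to a permutation of the entities. We show that a record of length $\ell$ reveals the invariant polynomials of this vector up to degree about $\ell/n^2$, and in the worst case nothing more. The question thus becomes one about separating orbits. No argument valid for real vectors can give a polynomial bound (Remark 4.5). We use rationality twice, through Galois conjugation for abelian normal subgroups and through reduction modulo a small prime for nonabelian ones.

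**Key findings and contributions.** Let $L(n)$ be the least length at which the distribution of the record determines every connected KG with at most $n$ entities, together with its query. Let $\beta(\Gamma)$ be the degree needed to separate orbits in rational representations of a finite group $\Gamma$.

- We characterize the optimal length: $(n-1)^2\beta(S_{n-1})\le L(n)\le 4n^2\beta(S_{n-1})+1$.
- We prove $\beta(S_n)\le n^{O(1)}$, and $\beta(\Gamma)\le(\log 2|\Gamma|)^{O(1)}$ for solvable $\Gamma$.
- We conclude that $\Omega(n^4)\le L(n)\le n^{O(1)}$, with no restriction on the number of relations or facts.
- We deduce that Flock is universal with a single update step whose walk length, width and sequence processor depend only on $n$.

The bound for $S_n$ uses published consequences of the classification of finite simple groups, listed in Appendix B.1. Full proofs are given in Appendices A and B.

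## 2 Related work

**Anonymous walks.** Micali and Zhu (2016) reconstruct a ball in a graph from the distribution of anonymous walks whose length is linear in the number of its edges. Kim et al. (2025, 2026) obtain universality from walks of cover-time length. These arguments need a walk that traverses everything to be reconstructed. Tichelman et al. (2026) show that walks of length $n$ suffice for a two-layer model. Their first layer turns random visit counts into unique identifiers for all nodes and relations, so the walks of the second layer are no longer anonymous. We study what the anonymous records themselves determine. Our lower bound shows that their length $n$ is unattainable in this setting.

**Reconstruction and separating invariants.** A *subset* of a finite $\Gamma$-set is determined up to $\Gamma$ by invariants of degree $\log|\Gamma|+1$ (Alon et al., 1989, extending Müller, 1977). Relations may repeat, so we need multisets, or equivalently rational vectors. Noether's general bound is $|\Gamma|$. Much smaller bounds for rational vectors are known for cyclic and abelian groups (Grünbaum and Moore, 1995; Radcliffe and Scott, 1998; Pebody, 2004; Domokos, 2025). Our Lemma B.5 adapts the Galois argument from this line of work. Radcliffe and Scott (2006) bound the degree for a group in terms of a normal subgroup and its quotient. Edidin and Katz (2025) separate *generic* orbits of the regular representation in degree three. We know of no earlier polynomial bound covering all orbits of all rational representations of $S_n$.

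**Closures of permutation groups.** Proposition B.3 says that a subgroup which is transitive on all small coset spaces contains every nonabelian minimal normal subgroup. It builds on the theorem of Praeger and Saxl (1992) for primitive groups. Ponomarenko et al. (2024) prove related results on the composition factors of closures.

## 3 Preliminary

**Knowledge graphs.** A KG is a triple $G=(V,E,R)$ with facts $E\subseteq V\times R\times V$. A query is $q=(h,r,?)$ with $h\in V$ and $r\in R$. An isomorphism is a bijection of entities together with a bijection of relations that carry the facts of one KG onto those of the other. It must also respect the query and any marked entity.

The *skeleton* of $G$ is the undirected graph on $V$ with an edge $\{u,v\}$, possibly a loop, whenever some fact joins $u$ and $v$. Throughout, $|V|\ge2$, the skeleton is connected, and every relation occurs in a fact. Logarithms are to base two.

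**Walks and records.** We use the walk that Flock starts at the query head $v_0=h$. The entity $v_1$ is a uniform neighbor of $v_0$. Each later $v_{i+1}$ is a uniform neighbor of $v_i$ other than $v_{i-1}$, or is $v_{i-1}$ if there is no other. Given the entity sequence, each step independently draws a uniform fact joining its endpoints.

The record $\mathbf z$ lists the entities and relations, renamed in order of first appearance. It also gives the direction of each fact (a fair coin for loops) and flags the steps whose relation is $r$. For a target $t$, the *marked distribution* is
$$\nu_t(z,i)=\frac{\mathbb P(\mathbf z=z,\ v_i=t)}{\sum_{j=0}^{\ell}\mathbb P(v_j=t)}.$$
We write $L(n)$ for the least $\ell$ such that any two pairs $(G,q)$ with at most $n$ entities and identically distributed records of length $\ell$ are isomorphic.

**Separating degree.** For a finite group $\Gamma$, let $\beta(\Gamma)$ be the least $d\ge1$ with the following property. In every finite-dimensional representation of $\Gamma$ over $\mathbb Q$, any two vectors in different orbits are distinguished by an invariant polynomial of degree at most $d$.

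For a nonabelian simple group $T$, let $\mu(T)$ be the least index of a proper subgroup. Let $\tau(\Gamma)$ be the maximum of $2$, $\lceil\log|\Gamma|\rceil$, and the numbers $\mu(T)$ for nonabelian simple sections $T$ of $\Gamma$. (A section is a quotient of a subgroup.) Passing to a subgroup or quotient does not increase $\tau$.

## 4 Theoretical analysis

### 4.1 Walk length and separating degree

**Proposition 4.1.** *Let $\ell=4n^2\beta(S_{n-1})+1$. Among KGs with at most $n$ entities, the marked distribution $\nu_t$ determines $(G,q,t)$ up to isomorphism. In particular, $L(n)\le\ell$.*

*Proof sketch.* The support of $\nu_t$ reveals the skeleton. In $4n^2$ steps a walk can cross every skeleton edge twice, which is enough to test whether one relation occurs on a prescribed set of pairs. Repeating this $d$ times gives all degree-$d$ monomials in the test probabilities, averaged over the symmetries of the skeleton.

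**Proposition 4.2.** *For $n\ge3$, we have $L(n)\ge(n-1)^2\beta(S_{n-1})$ and $\beta(S_{n-1})\ge\binom{n-1}2$.*

*Proof sketch.* We encode an integer vector in a KG so that a coordinate affects the record only when one relation is seen on $(n-1)^2$ different ordered pairs.

### 4.2 Separating rational orbits

**Theorem 4.3.** *There is an absolute constant $C$ such that $\beta(\Gamma)\le\tau(\Gamma)^C$ for every finite group $\Gamma$. In particular, $\beta(S_n)\le n^{2C}$, and $\beta(\Gamma)\le(\log 2|\Gamma|)^{C}$ for solvable $\Gamma$.*

*Proof sketch.* It suffices to find, on every orbit, a nonconstant $\{0,1\}$-valued polynomial of low degree. We climb a normal series of length $O(\log\tau)$. An abelian factor either yields such a polynomial or can be removed at the cost of multiplying the degree by nine. At the first nonabelian factor that acts nontrivially, reduction modulo a prime gives a nonconstant polynomial invariant under a subgroup of small index. It takes few values, so interpolation makes it $\{0,1\}$-valued.

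These three statements answer our question.

**Theorem 4.4.** *For $n\ge3$,*
$$\tfrac12(n-1)^3(n-2)\ \le\ (n-1)^2\beta(S_{n-1})\ \le\ L(n)\ \le\ 4n^2\beta(S_{n-1})+1\ \le\ n^{O(1)}.$$

**Remark 4.5.** Theorem 4.3 fails over $\mathbb R$. If a cyclic group of order $k$ rotates the plane, every invariant of degree less than $k$ is constant on the unit circle. By Landau's theorem, $S_n$ has a cyclic subgroup of order $e^{(1+o(1))\sqrt{n\ln n}}$. The proof of Lemma A.1(i) transfers this lower bound to $S_n$.

### 4.3 Expressivity

A function $\varphi(G)(h,r,t)\in[0,1]$ is *link invariant* if it depends only on the isomorphism class of $(G,h,r,t)$. As in Kim et al. (2026), we allow an arbitrary sequence processor.

**Corollary 4.6.** *For every $n$ there are a walk length $n^{O(1)}$, a hidden dimension and a sequence processor with the following property. Let $m\ge1$, let $\epsilon,\delta>0$, and let $\varphi$ be link invariant. With a suitable MLP head and enough walks from the query head, one update step of Flock computes $\varphi$ to within $\epsilon$, with probability greater than $1-\delta$, on each link of each KG with at most $n$ entities and $m$ relations.*

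## 5 Conclusions

Records of polynomial length lose no information about a connected KG, even when each sees a vanishing fraction of its relation types. The optimal length is governed by the rational separating degree of the symmetric group.

These results concern identifiability. The number of walks in Corollary 4.6 grows with $m$, and the hidden dimension is exponential in a power of $n$. Our upper bound improves on covering all facts only when relations greatly outnumber entities, and our lower-bound instances have exponentially many relations. We have not optimized $C$. It remains open whether $L(n)=\Theta(n^4)$, and whether $\beta(\Gamma)$ is polylogarithmic in $|\Gamma|$ for all finite groups.

## A Proofs: walks

### A.1 Upper bound

We start with two standard reductions. The group $\Gamma$ acts on $\mathbb Q^\Gamma$ by $(\gamma x)(\pi)=x(\gamma^{-1}\pi)$.

**Lemma A.1.** *(i) If $\Gamma\le\Gamma'$, then $\beta(\Gamma)\le\beta(\Gamma')$.*

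*(ii) There are $x,y\in\mathbb Z^\Gamma$ in different orbits on which all invariants of degree less than $\beta(\Gamma)$ agree.*

*Proof.* (i) Given a representation $U$ of $\Gamma$, induce $U\oplus\mathbb Q$ to $\Gamma'$. Send $x\in U$ to $(x,1)$ in the summand of the identity coset. Distinct $\Gamma$-orbits land in distinct $\Gamma'$-orbits, and each $\Gamma'$-invariant pulls back to a $\Gamma$-invariant of no larger degree.

(ii) By definition, some representation $U$ has such a pair $x,y$. Choose a linear form $f$ that is injective and integer-valued on $\Gamma x\cup\Gamma y$. The linear map $u\mapsto(f(\pi^{-1}u))_{\pi\in\Gamma}$ is equivariant and injective on this set. Take the images of $x$ and $y$. ∎

**Lemma A.2.** *After its first step, any possible entity sequence has a possible continuation of at most $2n^2$ steps that crosses every skeleton edge.*

*Proof.* The walk is a Markov chain whose states are the ordered pairs of adjacent entities. If $v$ has $k$ neighbors, the transitions from the states $(\cdot,v)$ to the states $(v,\cdot)$ form the matrix $(J-I)/(k-1)$, where $J$ is the all-ones matrix, or $(1)$ when $k=1$. So the chain is doubly stochastic, and every weak component of its transition digraph is strongly connected.

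Let $\mathcal C$ be the component of the current state. If $(u,v)\in\mathcal C$, then $\mathcal C$ contains every state $(v,w)$ with $w\ne u$ and every state $(w,u)$ with $w\neq v$. Since the skeleton is connected, $\mathcal C$ contains an orientation of every edge.

Take a shortest path of positive length between two states of $\mathcal C$. Its states other than the last are distinct. Suppose three of them are $(u_1,v),(u_2,v),(u_3,v)$, in this order, and the third is followed by $(v,w)$. One of $u_1,u_2$ differs from $w$, which gives a shortcut. Hence the path has at most $2n$ steps.

By Euler's theorem, the skeleton edges split into at most $n/2$ trails. A trail never backtracks, so one of its two orientations lies in $\mathcal C$. Traveling to each trail and following it takes at most $(n/2)(2n)+n(n+1)/2\le2n^2$ steps in total. ∎

**Proof of Proposition 4.1.** Write $\beta=\beta(S_{n-1})$, and suppose that $(G,q,t)$ and $(G',q',t')$ have the same marked distribution.

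*The skeleton.* By Lemma A.2, $G$ has a possible entity sequence $w$ of length $\ell$ that crosses every edge at least $2\beta$ times. Fix $i$ with $w_i=t$. Then $G'$ has a possible sequence $w'$ with the same anonymization and $w'_i=t'$. The map $w_j\mapsto w'_j$ embeds the skeleton of $G$ in that of $G'$. By symmetry there is also an embedding in the other direction, so this map is an isomorphism. We use it to identify the two skeletons, including $h$ and $t$.

Let $\Gamma\le S_{n-1}$ be the group of skeleton automorphisms fixing $h$ and $t$. The possible sequences with the anonymization of $w$ and with $i$-th entry $t$ are exactly the sequences $\gamma w$ for $\gamma\in\Gamma$. They are distinct and equally likely. So, conditioned on this anonymization and on the mark $i$, the entity sequence is $\gamma w$ for a uniform $\gamma\in\Gamma$, in both KGs.

*The profile.* Call an ordered pair of adjacent entities a *slot*, and put $\operatorname{supp}\rho=\{(u,v):(u,\rho,v)\in E\}$. For a slot $s$, let $M(s)$ count the facts joining its two entities in either direction. The *profile* $p(G)$ is the rational vector with entries
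$$p_S=\frac{|\{\rho:S\subseteq\operatorname{supp}\rho\}|}{\prod_{s\in S}M(s)},\qquad p'_s=\frac1{M(s)},\qquad p''_s=\frac{\mathbf 1[s\in\operatorname{supp}r]}{M(s)},$$
for all nonempty sets $S$ of slots and all slots $s$. The group $\Gamma$ permutes these entries.

Given the sequence $w$, each entry is the probability of an event that can be read from the record:

- For $p_S$, use one crossing for each $s\in S$. Require that its fact lies in slot $s$, and that all these facts have the same relation.
- For $p'_s$, require that two crossings of the edge of $s$ draw the same fact.
- For $p''_s$, require that one crossing draws a flagged fact in slot $s$.

Each event uses at most two crossings of any edge. For a monomial $P$ of degree at most $\beta$, we can therefore place the events for its factors on disjoint sets of steps, where they are independent. Given the sequence $\gamma w$, their intersection has probability $P(\gamma^{-1}p(G))$. It follows that
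$$\sum_{\gamma\in\Gamma}P(\gamma\,p(G))=\sum_{\gamma\in\Gamma}P(\gamma\,p(G')).$$
By linearity, all invariants of degree at most $\beta$ agree on the two profiles. Lemma A.1(i) gives $p(G')=\gamma\,p(G)$ for some $\gamma\in\Gamma$.

The profile determines $M$, the support of $r$, and the number of relations whose support contains each nonempty $S$. By inclusion–exclusion, it determines the number of relations with each support. Hence $\gamma$ extends to an isomorphism $(G,q,t)\to(G',q',t')$.

Finally, the record shows the visits to $h$, so its distribution determines $\nu_h$. Thus $L(n)\le\ell$. ∎

**Proof of Corollary 4.6.** Take $\ell$ as in Proposition 4.1 and set the initial states to zero. The possible pairs $(z,i)$ lie in a finite set depending only on $\ell$. At position $i$ of a record $z$, let the processor propose the one-hot vector of $(z,i)$ for the entity and zero for the relation, with all confidences equal.

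The consensus protocol averages the proposals made at $t$. By the law of large numbers, this average converges almost surely to $\nu_t$. For given $n$ and $m$ there are finitely many isomorphism classes of $(G,q,t)$, and by Proposition 4.1 their limits are distinct. Choose a continuous $[0,1]$-valued function that equals the required value of $\varphi$ near each limit. Approximate it uniformly on the simplex by an MLP, and take enough walks for all classes. ∎

### A.2 Lower bound

**Proof of Proposition 4.2.** Let $V=\{0,\dots,n-1\}$ and $h=0$, and let $\Gamma=S_{n-1}$ permute the other entities. Let $\Omega$ be the set of ordered pairs of distinct entities, and put
$$B=\Omega\setminus\{(0,1),(1,2),\dots,(n-2,n-1)\}.$$
Then $|B|=(n-1)^2$, and the sets $\gamma B$ are distinct.

Take $x,y\in\mathbb Z^\Gamma$ from Lemma A.1(ii) and an integer $W>\|x\|_1+\|y\|_1$. The KG $G_x$ has a query relation $r$ with support $\Omega$. For each nonempty $Y\subseteq\Omega$, it has
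$$W+\sum_{\gamma:\,Y\subseteq\gamma B}(-1)^{|\gamma B\setminus Y|}x(\gamma)$$
further relations with support $Y$. Define $G_y$ in the same way.

Summing over $Y\supseteq S$, the number of non-query relations whose support contains a nonempty set $S$ is
$$C_x(S)=W2^{|\Omega\setminus S|}+\begin{cases}x(\gamma)&\text{if }S=\gamma B,\\0&\text{if $S$ is not of this form.}\end{cases}\tag{1}$$
In particular, $C_x(\gamma S)=C_{\gamma^{-1}x}(S)$. An isomorphism $(G_x,q)\to(G_y,q)$ would therefore put $x$ and $y$ in one orbit, so there is none.

Both skeletons are complete. By (1), the number of facts joining two distinct entities is the same for all pairs and in both KGs. Hence all possible walks of length $\ell$ have one and the same probability.

Fix a record $z$ that is possible in either KG, and an entity sequence $w$ consistent with it. They assign a nonempty set of slots to each non-query relation name in $z$. Call these sets $S_1,\dots,S_k$, and note that $\sum_j|S_j|\le\ell$. The walks along $w$ with record $z$ correspond to the tuples of distinct non-query relations $\rho_1,\dots,\rho_k$ with $S_j\subseteq\operatorname{supp}\rho_j$.

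By Möbius inversion over the partitions $\mathcal P$ of $\{1,\dots,k\}$, the number of these tuples is a fixed integer combination of the products
$$\prod_{J\in\mathcal P}C_x\Big(\bigcup_{j\in J}S_j\Big).$$
By (1), each factor is affine in $x$, and is constant unless its set has $(n-1)^2$ elements. So the count is a polynomial $Q(x)$ of degree at most $\ell/(n-1)^2$.

As $\gamma$ ranges over $\Gamma$, the sequence $\gamma w$ ranges uniformly over the sequences consistent with $z$. The probability of $z$ is thus a constant times the invariant $\sum_\gamma Q(\gamma^{-1}x)$. If $\ell<(n-1)^2\beta(\Gamma)$, this invariant has degree less than $\beta(\Gamma)$, so $z$ is equally likely in $G_x$ and $G_y$. This proves the first inequality.

For the second, let the alternating group $A_k$ permute the coordinates of $\mathbb Q^k$, where $k=n-1$. The vectors $(1,2,3,\dots,k)$ and $(2,1,3,\dots,k)$ lie in different orbits. Every invariant is a symmetric polynomial plus an alternating one, and the alternating part is divisible by the Vandermonde polynomial. So $\beta(A_k)\ge\binom k2$, and Lemma A.1(i) applies. ∎

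## B Proofs: separating degree

### B.1 Results from group theory

All groups are finite. We use the following known facts.

**(F1)** There is an absolute integer $a$ such that every nonabelian simple group $T$ satisfies $|\mathrm{Out}(T)|\le\mu(T)^a$ and has a nonidentity element with at most $\mu(T)^a$ conjugates. Moreover, $\mathrm{Out}(T)$ is solvable.

This follows from the classification and the tables in Kleidman and Liebeck (1990, Chapter 5). In an alternating group, take a 3-cycle. For Lie type of rank $k$ over $\mathbb F_q$, we have $\mu(T)\ge q^{\Omega(k)}$. Both $|\mathrm{Out}(T)|$ and the class of a long root element have size $q^{O(k)}$. (In bounded rank, any class will do.)

**(F2)** (Praeger and Saxl, 1992.) A primitive permutation group has the same socle as its 6-closure, which is the largest permutation group with the same orbits on 6-tuples.

**(F3)** (Scott, 1980.) A subdirect product of nonabelian simple groups is a direct product of diagonal subgroups on disjoint sets of factors. In particular, it is the whole product if it projects onto every pair of factors.

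**(F4)** (Glasby, 1989.) A solvable group of composition length $k\ge1$ has derived length at most $3\log k+9$.

**(F5)** (Maróti, 2002.) A primitive group $P$ of degree $d>24$ either has order at most $d^{1+\log d}$, or satisfies $A_k^s\le P\le S_k\wr S_s$ with $d=\binom kj^s$ for some $j,k,s$.

### B.2 A short normal series

**Lemma B.1.** *Every group $\Gamma$ has a series of $O(\log\tau(\Gamma))$ normal subgroups in which each factor is abelian or a direct product of nonabelian simple groups.*

*Proof.* Call a group *flat* if it is the direct product of an abelian group and some nonabelian simple groups. Flatness passes to normal subgroups and quotients. By (F3) and Goursat's lemma, it also passes to subdirect products. So every group has a least normal subgroup with flat quotient. Iterating gives a characteristic series, whose length we call $\lambda(\Gamma)$.

This series descends at least as fast as any subnormal series with flat factors. Surjective homomorphisms map it onto the series of the image. Hence $\lambda(\Gamma)\le\lambda(N)+\lambda(\Gamma/N)$ for $N\trianglelefteq\Gamma$, and $\lambda$ of a subdirect product is the maximum of $\lambda$ over its factors. Let $\Lambda(d)$ be the maximum of $\lambda$ over the subgroups of $S_d$.

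Suppose $|\Gamma|\le2^k$ for an integer $k\ge2$. Modulo the solvable radical, the socle is a product of at most $k$ nonabelian simple groups and has trivial centralizer. The kernel of the action on these factors is solvable modulo the socle, by (F1). Applying (F4) twice gives
$$\lambda(\Gamma)\le2(3\log k+9)+1+\Lambda(k)\le25\log k+\Lambda(k).\tag{2}$$

We now show $\Lambda(d)\le c\log d$ by induction on $d$. Fix $d_0>24$ such that $\lceil(1+\log d)\log d\rceil\le\sqrt d$ for all $d\ge d_0$. Choose $c\ge29$ so that the claim holds for $d<d_0$. Let $P\le S_d$ with $d\ge d_0$.

- If $P$ is intransitive, it is a subdirect product of groups of smaller degree.
- If $P$ is transitive with blocks of size $1<e<d$, the kernel of its action on blocks is a subdirect product of subgroups of $S_e$. So $\lambda(P)\le\Lambda(e)+\Lambda(d/e)\le c\log d$.
- If $P$ is primitive, (F5) gives a normal subgroup $N$, trivial or equal to $A_k^s$, with $\lambda(N)\le2$ and $|P/N|\le d^{1+\log d}$. In the second case we use $|P/N|\le2^ss!$ and $s\le\log d$. By (2) and induction, $\lambda(P)\le2+\frac{25+c}2\log d\le c\log d$.

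Now (2) gives $\lambda(\Gamma)\le(25+c)\log\tau(\Gamma)$. Finally, split each flat factor at its center. ∎

### B.3 Dense subgroups

Call $H\le\Gamma$ *$q$-dense* if $KH=\Gamma$ for every subgroup $K$ of index at most $q$. Surjective homomorphisms preserve $q$-density. If $[\Gamma:\Gamma_0]\le q_0$, then $H\cap\Gamma_0$ is $(q/q_0)$-dense in $\Gamma_0$, because $\Gamma_0\cap KH=K(H\cap\Gamma_0)$ for $K\le\Gamma_0$.

**Lemma B.2.** *Let $T,T'$ be nonabelian simple groups with $\mu(T),\mu(T')\le\tau$. Neither $T$ nor $T\times T'$ has a proper $\tau^6$-dense subgroup.*

*Proof.* Let $T$ act primitively on $\mu(T)$ points. Stabilizers of 6-tuples have index at most $\tau^6$, so a $\tau^6$-dense subgroup $H$ has the same orbits on 6-tuples as $T$. Then $H$ is primitive and has the same 6-closure as $T$. By (F2) its socle is $T$, so $H=T$.

A proper dense subgroup $H$ of $T\times T'$ therefore projects onto both factors, and is the graph of an isomorphism $\psi$. Take $K\le T$ of index $\mu(T)$. Then $K\times\psi(K)$ has index at most $\tau^2$, but its product with $H$ has only $|K||T|$ elements. This contradicts density. ∎

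**Proposition B.3.** *Let $b=4a+9$ and $\tau\ge\tau(\Gamma)$. A $\tau^b$-dense subgroup $H$ of $\Gamma$ contains every nonabelian minimal normal subgroup of $\Gamma$.*

*Proof.* We use induction on $|\Gamma|$. Suppose that a nonabelian minimal normal subgroup $S$ is not contained in $H$.

Let $\Sigma=T_1\times\dots\times T_k$ be the product of all nonabelian minimal normal subgroups, with each $T_i$ simple. Then $k\le\tau$. The subgroup $\Gamma_i=T_i\times C_\Gamma(T_i)$ has index at most $k|\mathrm{Out}(T_i)|\le\tau^{a+1}$. Let $\pi_i:\Gamma_i\to T_i$ be the projection.

Call a subgroup $D$ *large* if $\Sigma\le D$ and $[\Gamma:D]\le\tau^{2a+1}$. In that case $D\cap\Gamma_i\cap\Gamma_j$ has index at most $\tau^{b-6}$. Lemma B.2 then gives:

> (∗) If $D$ is large, then $(\pi_i,\pi_j)$ maps $H\cap D\cap\Gamma_i\cap\Gamma_j$ onto $T_i\times T_j$ for $i\ne j$, and $\pi_i$ maps $H\cap D\cap\Gamma_i$ onto $T_i$.

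*Step 1: $H\cap\Sigma=1$.* Put $N=H\cap\Sigma$. By (∗) with $D=\Gamma$, the projections of $N$ to each $T_i$ and each $T_i\times T_j$ are normal subgroups. By (F3), $N$ is the product of some of the $T_i$. The normalizer of each $T_i$ has index at most $\tau$, so $H$ and $\Gamma$ have the same orbits on the factors. Thus $N\trianglelefteq\Gamma$, and $N\cap S=1$. If $N\ne1$, induction in $\Gamma/N$ gives $S\le H$, a contradiction.

*Step 2: $C_\Gamma(\Sigma)=1$.* Otherwise $\Gamma$ has an abelian minimal normal subgroup $N$. Induction in $\Gamma/N$ gives $S\le HN$, so $H$ meets every coset $sN$ with $s\in S$. Since $N$ is central in $SN$, taking commutators gives $S=[S,S]\le H$, a contradiction.

*Step 3: a criterion for centralizing $T_i$.* Let $D$ be large, let $g\in\Gamma$, and write $gT_ig^{-1}=T_j$. Suppose that $[g,x]=g^{-1}x^{-1}gx$ centralizes $T_i$ for every $x\in H\cap D\cap\Gamma_i\cap\Gamma_j$. We claim that $g$ centralizes $T_i$.

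Indeed, $gx$ and $xg$ induce the same map $T_i\to T_j$ by conjugation. Since $T_j$ has trivial center, $\pi_j(x)=g\pi_i(x)g^{-1}$. By (∗), this forces $j=i$, and then forces $g$ to commute with all of $T_i$.

*Step 4: a contradiction.* By (∗), $H\neq1$. Let $N$ be a minimal normal subgroup of $H$. We find $1\ne g\in N$ to which Step 3 applies for every $i$. This contradicts Step 2.

Suppose that $N$ is abelian. Take any $g\ne1$ in $N$, and $D=\Gamma$. For $x$ as in Step 3, the commutator $[g,x]$ lies in $N_i=N\cap N_\Gamma(T_i)$. The image of $N_i$ in $\mathrm{Aut}(T_i)$ is abelian, and by (∗) it is normalized by $\mathrm{Inn}(T_i)$. It therefore meets $\mathrm{Inn}(T_i)$ trivially, hence centralizes it, and so is trivial. Thus Step 3 applies.

Suppose that $N$ is nonabelian. Take a chief series of $\Gamma$ through $\Sigma$. Let $\Gamma'$ be its least term containing $N$, and let $\Gamma''$ be the next smaller term. Minimality of $N$ gives $N\cap\Gamma''=1$, and Step 1 gives $\Sigma\le\Gamma''$. The factor $\Gamma'/\Gamma''$ is nonabelian, so induction in $\Gamma/\Gamma''$ gives $\Gamma'\le H\Gamma''$. Hence the image of $N$ is a nontrivial normal subgroup of $\Gamma'/\Gamma''$, and contains one of its simple factors $T$.

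By (F1), choose $g\in N$ whose image is a nonidentity element of $T$ with at most $\tau^a$ conjugates in $T$. This image has at most $\tau\cdot|\mathrm{Out}(T)|\cdot\tau^a\le\tau^{2a+1}$ conjugates in $\Gamma/\Gamma''$. So the preimage $D$ of its centralizer is large. For $x\in H\cap D$ we have $[g,x]\in N\cap\Gamma''=1$, and Step 3 applies again. ∎

### B.4 Indicators of low degree

Let $\Gamma$ act transitively on a set $X$, and let $\tau\ge\tau(\Gamma)$ be an integer. A *function space* is a $\Gamma$-invariant subspace $A\subseteq\mathbb Q^X$ containing the constants. We write $A^d$ for the span of the products of at most $d$ elements of $A$. A *proper indicator* is a nonconstant $\{0,1\}$-valued function.

The first lemma is the familiar halving argument.

**Lemma B.4.** *Let $\mathcal F$ be a $\Gamma$-invariant family of subsets of $X$, closed under complements. Call two points equivalent if no member of $\mathcal F$ separates them. If there are $k$ classes, each is an intersection of at most $\log k$ members of $\mathcal F$.*

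*Proof.* Start from $X$. While at least two classes remain, intersect with a member that keeps at least one and at most half of them. This isolates one class. The others are its translates. ∎

**Lemma B.5.** *If an abelian normal subgroup $N$ acts nontrivially on a function space $A$, then $A^9$ contains a proper indicator or a nonconstant $N$-invariant function.*

*Proof.* Suppose that every $N$-invariant function in $A^9$ is constant. This remains true after extending scalars.

There are a character $\chi$ of $N$ of order $e\ge2$ and a nonzero $f\in A\otimes\mathbb Q(\zeta_e)$ with $f(\gamma x)=\chi(\gamma)f(x)$ for all $\gamma\in N$ and $x\in X$. Scale $f$ so that $f(x_0)=1$ for some $x_0$.

For a unit $u$ modulo $e$, obtain $f_u$ by applying the automorphism $\zeta_e\mapsto\zeta_e^u$ to the values of $f$. Since $A$ is rational, $f_u\in A\otimes\mathbb Q(\zeta_e)$. It has character $\chi^u$, and $f_u(x_0)=1$. Therefore
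$$f_{u_1}\cdots f_{u_k}=1\qquad\text{whenever }k\le9\text{ and }u_1+\dots+u_k\equiv0\pmod e,\tag{3}$$
because this product is $N$-invariant. In particular, $f_{-u}=1/f_u$.

Every residue $s$ modulo $e$ is a sum of at most three units. Indeed, modulo an odd prime power, every residue is a sum of two units and also of three. Modulo a power of two, even residues are sums of two units and odd residues of three. The Chinese remainder theorem combines these.

Fix such a sum for each $s$, and let $F_s\in A^3\otimes\mathbb Q(\zeta_e)$ be the corresponding product of the $f_u$, taking $F_1=f$. By (3), $F_sF_{s'}=F_{s+s'}$. So $F_s=f^s$ and $f^e=1$. Thus $\frac1e\sum_sF_s$ is the indicator of $\{f=1\}$. It is rational-valued, so it lies in $A^3$. It is nonconstant because $\chi\ne1$. ∎

The next proof begins with Minkowski's idea of reducing a lattice modulo a prime.

**Lemma B.6.** *If a nonabelian minimal normal subgroup $S$ acts nontrivially on a function space $A$, then $A^{\tau^{b+5}}$ contains a proper indicator.*

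*Proof.* The order of $\Gamma$ has at most $\tau$ prime divisors, so some prime $p\le(\tau+1)^2\le\tau^4$ does not divide it. Let $\mathcal F$ consist of the sets $\{f\equiv0\bmod p\}$ for $f\in A\cap\mathbb Z^X$, and their complements. Since $A$ contains the constants, each such $f$ is constant modulo $p$ on every class of $\mathcal F$.

Modulo $p$, the members of $\mathcal F$ have indicators $1-f^{p-1}$ and $f^{p-1}$. There are at most $|\Gamma|\le2^\tau$ classes. By Lemma B.4, for every union $U$ of classes there is
$$F\in A^{\tau^5}\cap\mathbb Z^X\quad\text{with}\quad F\equiv\mathbf 1_U\pmod p.\tag{4}$$

Let $H$ be the stabilizer of a class $Y$. We claim that $S\not\le H$. Choose $f'\in A$ and $s_0\in S$ with $s_0f'\ne f'$. Scale $s_0f'-f'$ to an integer-valued function $f$ whose values have greatest common divisor one. Then $\sum_{s\in S}sf=0$. If $S\le H$, the normal subgroup $S$ fixes every class, so $|S|f\equiv0\pmod p$. This is impossible, which proves the claim.

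By Proposition B.3, there is a subgroup $K$ of index at most $\tau^b$ with $KH\ne\Gamma$. Thus $U=KY$ is a nonempty proper subset of $X$. Take $F$ from (4) and put $F^*=\sum_{\gamma\in K}\gamma F$. Then $F^*\equiv|K|\mathbf 1_U\pmod p$, so $F^*$ is nonconstant.

As an integer-valued function, $F^*$ is $K$-invariant, so it takes at most $[\Gamma:K]\le\tau^b$ values. By Lagrange interpolation, the indicator of one of its level sets is a polynomial in $F^*$ of degree less than $\tau^b$. ∎

**Lemma B.7.** *There is an absolute constant $C_0$ such that, if a function space $A$ contains a nonconstant function, then $A^{\tau^{C_0}}$ contains a proper indicator.*

*Proof.* Let $1=N_0\le\dots\le N_k=\Gamma$ be the series of Lemma B.1. Starting from $A_0=A$, we construct function spaces $A_j\subseteq A^{9^j}$ that consist of $N_j$-invariant functions and contain a nonconstant one.

View $A_j$ as a function space for $\Gamma/N_j$ acting on $X/N_j$, and put $N=N_{j+1}/N_j$.

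- If $N$ acts trivially on $A_j$, set $A_{j+1}=A_j$.
- If $N$ acts nontrivially and is abelian, apply Lemma B.5. Either we stop with a proper indicator, or we let $A_{j+1}$ be the $N$-invariant part of $A_j^9$.
- Otherwise $N$ is a product of nonabelian minimal normal subgroups of $\Gamma/N_j$, one of which acts nontrivially. We stop with a proper indicator by Lemma B.6.

The process stops before reaching $j=k$, since $\Gamma$-invariant functions are constant. The degree of the indicator is at most $9^k\tau^{b+5}$, which is $\tau^{O(1)}$ because $k=O(\log\tau)$. ∎

We can now prove the main technical result.

**Proof of Theorem 4.3.** Put $\tau=\tau(\Gamma)$ and $D=\tau^{C_0}$. We first show that if a function space $A$ separates the points of $X$, then $A^{D\log|X|}$ contains the indicator of every point. We use induction on $|X|$, for all subgroups of $\Gamma$ at once. The case $|X|=1$ is trivial.

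If $|X|>1$, Lemma B.7 gives a proper indicator in $A^D$. Its translates divide $X$ into $k\ge2$ classes of equal size. By Lemma B.4, the indicator of each class $Y$ lies in $A^{D\log k}$. The stabilizer of $Y$ is transitive on $Y$. By induction, the indicator of any point of $Y$ agrees on $Y$ with an element of $A^{D\log|Y|}$. Multiplying the two functions proves the claim, since $k|Y|=|X|$.

Now let $X$ be an orbit in a rational representation, and let $y\notin X$. Apply the claim to the affine functions on $X$. For each $x\in X$, we obtain a polynomial $P_x$ of degree at most $D\tau$ that restricts to the indicator of $x$. In coordinates $\xi_1,\xi_2,\dots$, the polynomials
$$1-\sum_{x\in X}P_x(\xi)\qquad\text{and}\qquad P_x(\xi)\,(\xi_i-x_i)$$
all vanish on $X$. If the first vanishes at $y$, then $P_x(y)\ne0$ for some $x$, and $y_i\ne x_i$ for some $i$. So one of them, say $P$, is nonzero at $y$.

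The invariant $\sum_{\gamma\in\Gamma}P(\gamma\xi)^2$ is zero on $X$ and positive at $y$. Hence
$$\beta(\Gamma)\le2D\tau+2\le\tau^{C_0+3}.$$

It remains to bound $\tau$ in the two special cases. The trivial group has $\beta=1$. A nontrivial solvable group has no nonabelian simple section, so $\tau(\Gamma)\le\log2|\Gamma|$.

Finally, suppose that $K\le S_n$ maps onto a nonabelian simple group $T$. In the chain of subgroups of $K$ fixing $1,\dots,i$ pointwise, consecutive indices are at most $n$. The first member with a proper image in $T$ therefore gives $\mu(T)\le n$. Since $\lceil\log n!\rceil\le n^2$, we have $\tau(S_n)\le n^2$ for $n\ge2$. ∎
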